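# The Price of Robustness for Store-Atomic Memory Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concurrent program is robust if all its happens-before traces under a relaxed memory model also occur under sequential consistency (SC). Making a given program robust may take more fences than making it correct. We ask whether this loss can always be avoided by starting from a better algorithm.

It cannot when stores to different addresses may be reordered, as in PSO. We consider deterministic, obstruction-free algorithms built from loads, stores, and fences, and we count lightweight and full fences alike. The problem is conflict detection, the core of adopt-commit. For $m$ inputs, one fence and $2\lceil\log_2 m\rceil$ accesses per thread suffice. A robust algorithm for $n$ threads with a constant number of fences per thread needs $\min(m,n)^{\Omega(1)}$ accesses. For sufficiently many threads, we determine the trade-off exactly. With $r$ addresses and $f\le r$ fences per thread, the best robust algorithm handles $r(r-1)\cdots(r-f+1)$ inputs. Without robustness, the number is $(f+1)^r$ up to a factor of $(r+1)^f$.

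The gap is due to the reordering of stores. Under TSO, every obstruction-free algorithm that each thread calls once can be made robust without additional fences or accesses.

## 1 Introduction

Store buffers hide the latency of the memory. A thread hands over a store and continues while the store is still on its way. Under Total Store Ordering (TSO), the stores of a thread arrive in the order in which they were issued. Under Partial Store Ordering (PSO), stores to different addresses may overtake each other. Fences restore the order, but they cost time.

An SC-preserving compiler takes over the placement of fences. The developer writes an algorithm for sequential consistency (SC), and the compiler adds fences until the program is *robust*: every relaxed computation has the happens-before trace of an SC computation [15]. Derevenetc, Meyer, and Schweizer [10] study robustness in a store-atomic framework that covers TSO and PSO. Their locality theorem says that one delaying thread suffices to expose a violation. Their singularity theorem says that one delayed store suffices if the program has no lightweight fences. They adopt happens-before traces as a compromise between performance and ease of checking.

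The checking side of this compromise is well understood [6, 9, 10]. We study the performance side. Some programs are correct without being robust, and the compiler gives them fences they do not need. But this might be the fault of the program. A developer who knows the compiler could pick another algorithm. So the question is about problems rather than programs:

> Is there a synchronization problem for which *every* robust algorithm is much more expensive than the best correct one?

We show that conflict detection [3] is such a problem. Each of $n$ threads receives one of $m$ inputs and answers `ok` or `conflict`. If all inputs agree, all answers must be `ok`. Two threads with different inputs must not both answer `ok`. Up to a constant number of steps, this is the adopt-commit problem [11] used in consensus protocols.

We work in the language of [10], which has loads, stores, and two kinds of fences, but no read-modify-write instructions. Both kinds of fences are counted. Algorithms are deterministic and obstruction-free. Threads may have identifiers, and memory cells may be arbitrarily large.

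Our first result is the capacity of robust algorithms. *For sufficiently many threads, the best robust detector with $r$ addresses and $f\le r$ fences per thread handles exactly $r(r-1)\cdots(r-f+1)$ inputs.* For constant $f$, a polynomial bound on the number of inputs holds already for polynomially many threads.

Our second result is a separation. *There is a detector with one fence and $2\lceil\log_2 m\rceil$ accesses, whereas robust detectors with a constant number of fences need $\min(m,n)^{\Omega(1)}$ accesses.* No thread can tell that the fast detector is not running under SC. In every computation, the loads read from the same stores as in some SC computation.

Our third result locates the cause. Under TSO, a simple translation makes every obstruction-free one-shot algorithm robust without adding fences or accesses.

The idea behind the lower bound is as follows. Suppose a thread stores to several addresses between two fences. A second thread with the same input can do likewise and leave an early store in its buffer. Robustness then forbids every causally later access to the address of that store. We show that, as a consequence, only one address per fence helps to detect conflicts. Two longer proofs are given in the appendix.

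## 2 Related Work

Robustness goes back to Shasha and Snir [15]. Optimal fence sets for a given program are computed in [6]. Conrado et al. show that robustness is in PSPACE for a large class of memory models [9]. Other criteria have been proposed to save fences, among them persistence [1], preservation of assertions [12], and reads-from robustness [8]. These works compare the criteria on a fixed program. To our knowledge, no earlier bound separates all robust algorithms for a problem from the correct ones. Figure 1 summarizes our results.

| Model | Requirement | Inputs handled with $r$ addresses and $f$ fences | Addresses for $m$ inputs and one fence |
|---|---|---|---|
| PSO | correct | between $(f+1)^r/(r+1)^f$ and $(f+1)^r$ | $\Theta(\log m)$ |
| PSO | reads-from robust | at least $2^{\lfloor r/2\rfloor}$ | $\Theta(\log m)$ |
| PSO | robust | exactly $r!/(r-f)!$ | exactly $m$ |
| TSO | robust | at least $(f+1)^r/(r+1)^f$ | $O(\log m)$ |

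**Fig. 1.** Conflict detection for sufficiently many threads, where $1\le f\le r$. Costs are per thread.

Lower bounds on fences are known for many concurrent objects [4, 7, 14]. Attiya, Hendler, and Woelfel prove a trade-off between fences and remote memory references for locks, which separates PSO from TSO [5]. These bounds hold for all correct algorithms, so they do not measure what robustness adds.

The closest work in terms of technique is by Aspnes and Ellen [3]. They show that conflict detection under SC takes $\Theta(\log m/\log\log m)$ steps for sufficiently many threads. We take three ideas from them: threads left behind can restore overwritten values, executions with different inputs must access two addresses in opposite orders, and such inversions can be counted by permutations, in the style of Lubell [13]. Our ranking algorithm generalizes their permutation algorithm, and our tree algorithm is a variant of Aspnes' bitwise construction [2].

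Two steps are new. Proposition 1 shows that robustness confines the inversions to one address per fence. Proposition 2 builds the required executions for threads with identifiers, from polynomially many threads when $f$ is constant.

## 3 The Price of Robustness on an Example

Let the inputs be bit strings $v=v_1\ldots v_h$. The *tree detector* has an address $A_w$ for every non-empty string $w$ of length at most $h$. A thread marks its path in the tree and then inspects the siblings of that path:

1. For $i=1,\ldots,h$, store $1$ to $A_{v_1\ldots v_i}$.
2. Execute `scfence`.
3. For $i=1,\ldots,h$, load $A_{v_1\ldots v_{i-1}\overline{v_i}}$ and return `conflict` if the value is $1$.
4. Return `ok`.

The detector is correct under PSO (Theorem 2), but it is not robust. Take $h=2$, threads $p$ and $q$ with input $00$, and a thread $u$ with input $10$. Thread $p$ delays its store to $A_0$ and writes $A_{00}$ to memory. Next, $q$ marks its path and reads $0$ from $A_1$. Then $u$ marks its path and reads the mark that $q$ left in $A_0$. Finally, the delayed store arrives. The trace has the cycle

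$$
\mathrm{st}_p(A_0)\to_{po}\mathrm{st}_p(A_{00})\to_{st}\mathrm{st}_q(A_{00})\to_{po}\mathrm{ld}_q(A_1)\to_{cf}\mathrm{st}_u(A_1)\to_{po}\mathrm{ld}_u(A_0)\to_{cf}\mathrm{st}_p(A_0).
$$

The violation is singular in the sense of [10]. It is also harmless: running $p$ last gives an SC computation in which every load has the same source. Nevertheless, the compiler has to put a fence between the two stores.

One may hope to remove the cycle by reordering the stores, by testing before writing, or by using identifiers. We will see that all such attempts fail. With one fence and enough threads, a robust detector needs $2^h$ addresses per thread instead of $2h$.

## 4 Concurrent Programs

*Syntax.* We use the language of [10]. A program has $n$ threads with local registers and a shared memory that initially holds $0$ everywhere. The instructions are loads, stores, local computations, branches, `scfence`, and the lightweight `fence`, which takes a list of addresses. Loads and stores are *accesses*. The data domain is arbitrary. We assume that threads are deterministic. They may have different code, and we call them *identical* if they do not.

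*Semantics.* An issued store enters a FIFO buffer for its thread and address. From there it moves to a FIFO buffer for all addresses of the thread, and then to the memory. We call the last step the *commit*, and until then the store is *pending*. A load returns the latest pending store of its own thread to the address, if there is one. This is an *early read*. Otherwise, the load reads the memory. An `scfence` requires all buffers of the thread to be empty. A `fence` requires the per-address buffers of the listed addresses to be empty.

We refer to this model as PSO. TSO results from an implicit `fence` after every store, and these implicit fences are not counted. Under SC, every store is committed immediately.

A *run* is a sequence of instructions and commits from the initial state. A *computation* is a run that ends without pending stores. Every run extends to a computation. In the runs we construct, a store stays in its per-address buffer until it is committed, and a thread executes a fence only when it has no pending stores. The pending stores of a thread can then be committed in any order that respects the order per address.

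*Conflict detectors.* Each thread receives an input from $\{1,\ldots,m\}$, where $m\geq 2$, and may terminate by returning `ok` or `conflict`. A computation is *unanimous* if all threads that take a step have the same input. The program is a *detector* if the following holds.

- **(D1)** In a unanimous computation, no thread returns `conflict`.
- **(D2)** In no computation do two threads with different inputs return `ok`.
- **(D3)** From every reachable state, a thread eventually returns if it runs alone and commits its stores only before it executes a fence.

Condition (D3) is obstruction-freedom. The timing of the commits is immaterial, because a thread that runs alone cannot observe it.

For $r,f\ge1$, an *$(r,f)$-detector* is a detector in which, in every unanimous computation, each thread accesses at most $r$ distinct addresses and executes at most $f$ fences of either kind. A lower bound on $r$ is also a lower bound on the number of accesses. The detectors we construct are wait-free, obey their bounds in all computations, and make at most $2r$ accesses per thread. Throughout, we let

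$$
d:=(f+1)r+1\qquad\text{and}\qquad (r)_f:=r(r-1)\cdots(r-f+1).
$$

## 5 Robustness

The *trace* of a computation is a graph on its accesses with four kinds of edges. The program order $\to_{po}$ orders the accesses of each thread as they were issued. The store order $\to_{st}$ orders the stores to each address as they were committed. We take both to be transitive. The relation $\to_{src}$ leads from a store to the loads that read it, and the store is their *source*. The relation $\to_{cf}$ leads from a load to all stores that follow its source in store order. A load of the initial value has such an edge to every store to its address.

A program is *robust* if the trace of every computation is the trace of an SC computation.

**Lemma 1 ([15]).** *A program is robust if and only if all its traces are acyclic.*

The *time* of a load is the moment it is executed, and the time of a store is the moment it is committed. A computation is *in order* if time increases along $\to_{po}$. Such a computation has no early reads. Time therefore increases along all four relations, and the trace is acyclic.

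A program is *reads-from robust* [8] if for every computation there is an SC computation in which each thread executes the same instructions and each load has the same source. Robust programs are reads-from robust.

### 5.1 Squads

For the lower bound, we associate with each input a run that is hard to disturb and that leaves many stores pending. We say that a store $s$ *leads to* a load $l$ if

$$
s\to_{po}l\qquad\text{or}\qquad s\to_{po}w\to_{st}w'\to_{po}l
$$

for stores $w,w'$ that are committed before $l$ is executed. In the example, the delayed store of $p$ leads to the load of $q$.

**Definition 1.** A *squad* for input $v$ is a run $E$ of threads with input $v$ in which some thread returns `ok`. The run is divided into rounds $0,1,\ldots$, each consisting of commits followed by instructions. It comes with a set of *shared* addresses. Some of the shared addresses to which $E$ commits are designated as *pivots*. We require the following.

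- **(S1)** A load of a shared address is an early read, or reads a store committed in the same round, or reads the initial value. In the last case, we call the load *fresh*.
- **(S2)** If $E$ commits to a shared address $x$ before a load $l$ of any address, then some store to $x$ leads to $l$. If $x$ is not a pivot, this store can be chosen so that $E$ never commits it.

Round $0$ contains no commits. The *width* of a squad is the number of addresses that are pivots or have a fresh load after round $0$. Two squads are *independent* if they have no thread in common and every address accessed by both is shared in both.

### 5.2 Crossings

A *crossing* of squads $E$ and $E'$ is a pair of addresses $(x,x')$ such that $E$ commits to $x$ before a fresh load of $x'$, and $E'$ commits to $x'$ before a fresh load of $x$. The definition also applies to prefixes. We write $E[b]$ for the prefix of $E$ that consists of the rounds up to $b$.

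**Proposition 1 (Crossings).** *Let $E$ and $E'$ be independent squads of a detector for different inputs. Then they have a crossing. If the detector is robust, they have a crossing $(x,x')$ where $x$ is a pivot of $E$ and $x'$ is a pivot of $E'$.*

This is the only place where the lower bound uses robustness. The proof relies on the following lemma.

**Lemma 2 (Merging).** *Let $E$ and $E'$ be independent. If $E[b]$ and $E'[b']$ have no crossing, their rounds can be interleaved into a run in which every load keeps its source or keeps reading the initial value.*

*Proof.* We schedule whole rounds. The next round of one prefix is *blocked* if it commits to an address that has a fresh load in an unscheduled round of the other prefix. If one prefix is exhausted, the other is not blocked. If both next rounds are blocked, we have a crossing, because the commits of a round precede its loads. Hence we can always schedule a round that is not blocked.

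Consider a load in the resulting sequence. If its address is not shared, the other squad does not access it. An early read depends only on the thread's own buffers. A load that reads a commit of its own round is unaffected, as rounds are not interrupted. A fresh load is not preceded by a commit of the other squad to its address, as that round would have been blocked. By induction, every thread behaves as in its own squad. ∎

*Proof (of Proposition 1).* Without a crossing, Lemma 2 yields a run in which threads with different inputs return `ok`. This contradicts (D2).

Choose $b,b'$ with minimal sum such that $E[b]$ and $E'[b']$ have a crossing. By minimality, the fresh loads of this crossing lie in rounds $b$ and $b'$. Both rounds are positive, since the loads follow commits. We can therefore define

- $l$ as the first fresh load in round $b$ of $E$ whose address $x'$ receives a commit in $E'[b']$, and
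- $l'$ as the first fresh load in round $b'$ of $E'$ whose address $x$ receives a commit in $E[b]$.

All commits of $E[b]$ precede $l$, and all commits of $E'[b']$ precede $l'$. So $(x,x')$ is a crossing. We show that $x$ is a pivot of $E$ if the detector is robust. The argument for $x'$ is symmetric.

Assume $x$ is not a pivot. By minimality, Lemma 2 applies to $E[b]$ and $E'[b'-1]$. We extend the merged run by round $b'$ of $E'$, up to and including $l'$. The earlier loads of this round behave as in $E'$. For fresh loads, this is due to the choice of $l'$. For the other loads, it follows as in Lemma 2. So $l'$ is indeed executed, and it reads $x$ from memory, possibly with a new value. We then commit all pending stores.

By (S2), there is a store $s$ to $x$ that leads to $l$ and that $E$ never commits. There is also a store $s'$ to $x'$ in $E'$ that leads to $l'$. Both paths are present in our computation. Since $l$ reads the initial value, we have $l\to_{cf}s'$. Since $s$ is committed after $l'$, we have $l'\to_{cf}s$. This closes the cycle

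$$
s\to^+ l\to_{cf}s'\to^+l'\to_{cf}s,
$$

in contradiction to Lemma 1. ∎

## 6 Capacity

**Theorem 1 (Capacity).** *Consider a robust $(r,f)$-detector for $m$ inputs and $n$ threads under PSO.*

1. *If $f\le r$, the threads are identical, and $n\ge 2fd$, then $m\le (r)_f$.*
2. *If $f\le r$ and $n\ge d^{24f^2r}$, then $m\le (r)_f$.*
3. *If $n\ge d^{18f^3}$, then $m\le (rd^{f-1})^f$.*

*Conversely, for $f\le r$ there is a robust $(r,f)$-detector for $(r)_f$ inputs and any number of identical threads.*

For one fence, the third bound is the exact one, $m\le r$, and it needs only polynomially many threads.

To prove the theorem, we need squads with few pivots and small width. For identical threads, they are obtained by running copies side by side. Threads with identifiers may behave differently, and polynomially many of them are too few to make them agree on all accesses. It turns out that they only have to agree on the last shared address they store to before each fence. This address becomes the pivot. The construction is in Appendix A.1.

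**Proposition 2 (Squads).** *Consider an $(r,f)$-detector for $m$ inputs and $n$ threads, not necessarily robust, and let $N:=(md^{f+1})^2$. In each of the following cases, there are squads $E_1,\ldots,E_m$ for the $m$ inputs, each with at most $f+1$ rounds and at most $f$ pivots, that have the stated properties.*

1. *If the threads are identical and $n\ge 2fd$, each squad accesses at most $r$ shared addresses, and any two are independent after renaming threads.*
2. *If $n\ge N^{(r+3)f}$, each squad accesses at most $r$ shared addresses, and any two are independent.*
3. *If $n\ge N^{3f}$, each squad has width at most $rd^{f-1}$, and any two are independent.*

The next lemma limits the number of squads that cross in their pivots.

**Lemma 3 (Counting).** *Let $E_1,\ldots,E_m$ be squads of width at most $k$ with at most $f\le k$ pivots each. If any two have a crossing that consists of their respective pivots, then $m\le (k)_f$.*

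*Proof.* Let $X_v$ be the set of addresses counted in the width of $E_v$. Choose a linear order on $\bigcup_v X_v$ uniformly at random. Call $v$ *lucky* if the order, restricted to $X_v$, starts with the pivots of $E_v$ in the order of their first commits. If $E_v$ has $g$ pivots, this has probability $1/(|X_v|)_g\ge 1/(k)_f$.

Let $(x,x')$ be a crossing of pivots of $E_v$ and $E_{v'}$. In $E_v$, a fresh load of $x'$ follows a commit to $x$. So $x'$ belongs to $X_v$, and it is neither $x$ nor a pivot that is first committed before $x$. If $v$ is lucky, we thus have $x<x'$. If $v'$ is lucky, we have $x'<x$. Hence at most one input is lucky, and the $m$ probabilities sum to at most one. ∎

For the converse, call a map $c:\{1,\ldots,r\}\to\{0,\ldots,f\}$ a *ranking* of $r$ addresses. Its *shape* is the vector $(|c^{-1}(0)|,\ldots,|c^{-1}(f)|)$. Assign to the inputs distinct rankings $c_v$ of the same shape. In the *ranking detector*, a thread with input $v$ does the following for $b=0,\ldots,f$ and then returns `ok`.

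1. Load all addresses of rank $b$ under $c_v$. If one holds a value other than $0$ and $v$, return `conflict`.
2. If $b<f$, store $v$ to those that held $0$, and execute `scfence`.

**Lemma 4 (Rankings).** *The ranking detector is an $(r,f)$-detector under PSO.*

*Proof.* Only (D2) needs an argument. There are no early reads, as a thread loads each address once and before storing to it. Let $T(x)$ be the time of the first commit to $x$, or $\infty$ if there is none.

Suppose a thread with input $v$ returns `ok`, and let $c_v(x)<c_v(x')$. The thread read $0$ or $v$ from $x'$. In the second case, the writer has input $v$ and read $0$ from $x'$. So some thread with input $v$ read $0$ from $x'$. Before that, it found $x$ non-zero, or it stored to $x$ and executed `scfence`. Hence $T(x)<T(x')$.

If threads with inputs $v$ and $v'$ both return `ok`, no two addresses are thus ranked in strictly opposite ways by $c_v$ and $c_{v'}$. Sorting the addresses by $c_v+c_{v'}$ then makes both rankings non-decreasing. As they have the same shape, they are equal, and $v=v'$. ∎

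*Proof (of Theorem 1).* Claim 1 follows from Proposition 2(1), Proposition 1, and Lemma 3 with $k=r$.

If Claim 2 fails, restrict the detector to $m=(r)_f+1\le d^f$ inputs. Then $N\le d^{6f}$ and $N^{(r+3)f}\le d^{24f^2r}\le n$. Proposition 2(2), Proposition 1, and Lemma 3 give $m\le (r)_f$, a contradiction.

If Claim 3 fails, let $k=rd^{f-1}\ge f$ and restrict the detector to $m=k^f+1\le d^{f^2}$ inputs. Then $N\le d^{6f^2}$ and $N^{3f}\le d^{18f^3}\le n$. With Proposition 2(3), we obtain $m\le (k)_f\le k^f$, again a contradiction.

For the converse, take the ranking detector with shape $(1,\ldots,1,r-f)$. There are $(r)_f$ such rankings. Every store is directly followed by `scfence`, so all computations are in order and the detector is robust. ∎

Our squads delay many stores, but the price is due already for one. By singularity [10], a program without `fence` is non-robust if and only if it has a computation with a cyclic trace and exactly one delayed store. For such programs, Theorem 1 applies as soon as all computations with one delayed store have acyclic traces.

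## 7 Separation

**Theorem 2 (Separation).** *The following holds under PSO.*

1. *The tree detector handles $m$ inputs and any number of identical threads with one fence and at most $2\lceil\log_2m\rceil$ accesses per thread. It is reads-from robust.*
2. *There is an $(r,f)$-detector for at least $(f+1)^r/(r+1)^f$ inputs and any number of identical threads.*
3. *If $n$ is sufficiently large in terms of $r$ and $f$, every $(r,f)$-detector has $m\le(f+1)^r$.*

Roughly speaking, robustness exchanges base and exponent: $(f+1)^r$ becomes $r^f$.

*Proof.* For Claim 1, let $h=\lceil\log_2m\rceil$. Conditions (D1) and (D3) are immediate. Suppose two inputs first differ at position $i$. Each of the two threads commits its $i$-th store before its $i$-th load, and it loads the address that the other one stores to. So they cannot both read $0$, which gives (D2). Reads-from robustness is shown in Appendix A.2.

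For Claim 2, there are $(f+1)^r$ rankings and at most $(r+1)^f$ shapes. Apply Lemma 4 to the most frequent shape.

If Claim 3 fails, restrict the detector to $m=(f+1)^r+1$ inputs and take the squads from Proposition 2(2). For a shared address $x$ accessed by $E_v$, let $c_v(x)$ be the round of the first commit to $x$, or $f+1$ if there is none. By Proposition 1, any two squads $E_v,E_{v'}$ have a crossing $(x,x')$. It satisfies $c_v(x)<c_v(x')$ and $c_{v'}(x')<c_{v'}(x)$. A uniformly random map from the accessed addresses to $\{1,\ldots,f+1\}$ therefore extends at most one $c_v$. It extends each with probability at least $(f+1)^{-r}$, a contradiction. ∎

**Corollary 1.** *Let $\mu=\min(m,n)$. Every robust $(r,f)$-detector under PSO satisfies*

$$
\mu<\big((f+1)r+1\big)^{18f^3}.
$$

*For constant $f$, this means $r=\mu^{\Omega(1)}$. If $r$ is polylogarithmic in $\mu$, then $f=\Omega\big((\log\mu/\log\log\mu)^{1/3}\big)$.*

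*Proof.* Either $n<d^{18f^3}$, or Theorem 1(3) gives $m<d^{f^2}$. For the last statement, we may assume $f\le\log\mu$, so that $\log d=O(\log\log\mu)$. ∎

Under the assumptions of Theorem 1(1) or 1(2), we get the sharper bound $f\ge\log m/\log r$. A robust detector whose accesses stay polynomial in those of the tree detector then needs $\Omega(\log m/\log\log m)$ fences instead of one.

The separation carries over to *adopt-commit* by the reductions of [3]. Here, a thread either commits or adopts the input of some participating thread. In a unanimous computation, all threads that return commit. If one thread commits $v$, all threads that return commit or adopt $v$.

**Corollary 2.** *Under PSO, adopt-commit has a wait-free algorithm with two fences and at most $2\lceil\log_2m\rceil+2$ accesses per thread. The lower bounds of Theorem 1 and Corollary 1 hold for robust, deterministic, obstruction-free adopt-commit algorithms.*

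*Proof.* We obtain a detector at no cost by returning `ok` exactly when the thread commits its own input. This gives the lower bounds.

For the algorithm, run the tree detector. After `ok`, store the input to a new address $P$, execute `scfence`, and load a new address $F$. Commit the input if $F$ is $0$, and adopt it otherwise. After `conflict`, store $1$ to $F$, execute `scfence`, and load $P$. Adopt that value if it is non-zero, and the input otherwise. By (D2), all stores to $P$ carry the same value. If a thread reads $0$ from $F$, its store to $P$ reached the memory before every store to $F$. So all loads of $P$ return its input. ∎

## 8 Translation for TSO

Call a program *one-shot* if each thread receives an input and stops when it returns an output. Under TSO, only `scfence` instructions count as fences.

**Theorem 3 (TSO).** *Every one-shot program $\mathcal P$ can be translated into a program $\mathcal P'$, with additional thread-local storage, that is robust under TSO. For every TSO computation of $\mathcal P'$ there is one of $\mathcal P$ with the same inputs and outputs, in which each thread executes the same fences and at least the same accesses. The translation preserves obstruction-freedom.*

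The translation builds into the program the schedule that is commonly used in lower bounds on fences, for example in [5]: stores wait until the next fence.

*Proof.* A thread of $\mathcal P'$ appends its stores to a local queue instead of issuing them. A load takes the latest entry for its address from the queue, and is really executed only if there is none. Before an `scfence` and before returning, the thread empties the queue by issuing the stores in order.

Regard the buffer of a thread in $\mathcal P'$, followed by its queue, as its buffer in $\mathcal P$. Appending to the queue then corresponds to issuing a store. Moving a store from the queue to the buffer has no effect. All other steps correspond to themselves. This maps runs of $\mathcal P'$ to runs of $\mathcal P$, which we complete by committing the remaining stores. It also maps a thread that runs alone to a thread that runs alone. Emptying the queue takes finitely many steps, so obstruction-freedom is preserved.

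In $\mathcal P'$, no thread executes a load while it has a pending store, and TSO commits the stores of a thread in program order. So every computation is in order, and $\mathcal P'$ is robust. ∎

Together with Theorem 2, this gives the last row of Figure 1. It also shows why Theorem 1 has to count lightweight fences. If they were free, we could place one after every store and obtain TSO.

## 9 Discussion

Robustness under PSO has a price that no choice of algorithm avoids. For conflict detection with loads, stores, and a constant number of fences, it raises the number of accesses from logarithmic to polynomial. The lower bound applies to the output of every compiler that preserves happens-before traces within this instruction set, however precise its analysis. For this problem, the gap disappears if the hardware keeps stores in order, or if the criterion ignores the store order, as reads-from robustness does.

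Three questions remain. First, Theorem 1 is exact for many threads, but we do not know the right exponent in Corollary 1. Second, we do not know whether reads-from robustness has a price of its own for some other problem. Third, Theorem 3 gives no progress guarantee for algorithms that wait for other threads, since a queued store may be needed to end the wait. It is open how much robustness costs such algorithms under TSO.

## A Missing Proofs

### A.1 Capacity

Fix an $(r,f)$-detector. We cut the instruction sequence of a thread before each fence and call the pieces *blocks* $0,1,\ldots$. So every block except block $0$ starts with a fence.

Let $Z$ be a set of addresses. The *coarse signature* of a block is the address of its last store to $Z$, or $\bot$ if there is none. The *fine signature* also records the set of addresses in $Z$ that the block accesses. For finite $Z$, there are at most $\sigma$ signatures, where $\sigma=|Z|+1$ in the coarse case and $\sigma=(|Z|+1)^{r+1}$ in the fine case.

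**Lemma 5 (One Squad).** *Let $v$ be an input, $Z$ a finite set of addresses, and $D:=\sigma\,(1+(f+1)|Z|)$. Any $D^f$ threads contain a squad for $v$ whose set of shared addresses is $Z$. It has at most $f+1$ rounds, at most $f$ pivots, at most $d^f$ threads, and width at most $rd^{f-1}$. With fine signatures, it accesses at most $r$ shared addresses.*

*Proof.* We first build a large run and then prune it.

**The large run.** Let $H_0$ be the given threads, all with input $v$. In round $0$, they execute block $0$ one after the other, without commits. By (D3), every block ends, here and below.

Suppose round $b$ has ended with the threads of $H_b$ executing block $b$. If one of them has returned, we stop, call it the *leader*, and let $e:=b$. By (D1), it has returned `ok`.

Otherwise, let $K_b\subseteq H_b$ be a largest set of threads whose blocks $b$ have the same signature. Let $y_b$ be their coarse signature. Starting from $K_b$, we go through the addresses $x\in Z$ and remove threads as follows.

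- If at least $f+1$ of the remaining threads store to $x$ in block $b$, we remove $f+1$ of them. They form the *reserve* of $(x,b)$. One is the *spare*, and the others are the *servers*.
- Otherwise, we remove all remaining threads that store to $x$ in block $b$.

Removed threads execute no further instructions. The remaining threads form $H_{b+1}$. If one of them stores to $x\in Z$ in block $b$, then $(x,b)$ has a reserve. Round $b+1$ has four steps.

1. Every spare of block $b$ commits its stores to $y_b$.
2. The threads of $H_{b+1}$ commit all their pending stores.
3. For every $x\in Z$ that has a reserve by now, an unused server from its earliest reserve commits its stores to $x$.
4. The threads of $H_{b+1}$ execute block $b+1$ one after the other, without commits.

The pending stores of a thread always belong to a single block, so these commits are allowed. The fences in Step 4 are enabled by Step 2.

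We have $|H_{b+1}|\ge|H_b|/\sigma-(f+1)|Z|$. By induction, $|H_b|\ge D^{f-b}\ge 1$ for $b\le f$. A thread of $H_f$ must return in block $f$, as it could otherwise execute one fence too many. So $e\le f$, and the $f$ servers of a reserve suffice.

Whenever a store to $x\in Z$ from a block $b$ is committed, $(x,b)$ has a reserve. For Step 1, this holds because the threads of the non-empty set $H_{b+1}$ store to $y_b$. Consequently, a load that takes $x\in Z$ from memory reads the initial value or a commit from Step 3 of its own round. This is (S1).

**Pruning.** We define sets $G_b$ by downward induction. The set $G_e$ contains only the leader. For $b<e$, the set $G_b$ consists of

- the threads of $G_{b+1}$,
- every thread whose block $b$ contains the source of a load in block $c$ of a thread in $G_c$, for some $c>b$, and
- the spare of $(x,b)$, if it exists, for every address $x$ that a thread of $G_{b+1}$ accesses in the large run.

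For $b<e$, we have $G_b\subseteq K_b$, since only threads of $K_b$ commit stores from block $b$. The memory does not change during Step 4. So a thread reads from at most one committed store per address and block. Each thread of $G_{b+1}$ thus contributes itself, at most $fr$ sources, and at most $r$ spares. Hence $|G_b|\le d\,|G_{b+1}|$, and $|G_b|\le d^{e-b}$.

The run $E$ keeps block $b$ of a thread exactly if the thread is in $G_b$. It keeps the commits of the stores in these blocks, with one exception: threads in $H_{b+1}\setminus G_{b+1}$ do not commit their stores to $Z$ from block $b$.

This is a run. A thread that executes a fence has committed all its earlier stores. For each thread, block, and address, the commits are all kept or all dropped. Early reads stay within a block and are unchanged. If a kept load reads a committed store, the block of that store is kept by definition of $G_b$. So is its commit, because a source to an address in $Z$ belongs to a server. Deleting other commits does not affect the load. A load of the initial value is not affected either. So all kept loads behave as before, (S1) is preserved, and the leader returns `ok`.

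**Condition (S2).** The pivots are the addresses among $y_0,\ldots,y_{e-1}$. The leader commits to each of them.

Let $l$ be a load of a thread $p$ in round $c$ of $E$. Consider an earlier commit to $x\in Z$, say of a store from a block $b<c$. Then $y_b\ne\bot$. Since $p\in G_c\subseteq G_{b+1}$, block $b$ of $p$ contains a store $w'$ to $y_b$. It is committed in Step 2 of round $b+1$, and $w'\to_{po}l$. If $x=y_b$, then $x$ is a pivot and $w'$ is the required store.

Let $x\ne y_b$. The commit to $x$ then belongs to Step 2 or Step 3. In Step 2, it is made by a thread of $G_{b+1}$. In Step 3, it is made by a server, which is in $G_b$ only because a thread of $G_{b+1}$ reads from it. In both cases, a thread of $G_{b+1}$ accesses $x$. So the spare of $(x,b)$ is in $G_b$.

Block $b$ of this spare contains a store $s$ to $x$. By its signature, it also contains a later store $w$ to $y_b$. The spare commits $w$ in Step 1 of round $b+1$, and it never commits $s$. Hence $s\to_{po}w\to_{st}w'\to_{po}l$, as required.

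**Size.** The squad has $|G_0|\le d^f$ threads. If $e=0$, its width is $0$. Otherwise, the pivots and the addresses loaded after round $0$ are accessed by threads of $G_1$. So the width is at most $r|G_1|\le rd^{f-1}$. With fine signatures, every kept block accesses the same shared addresses as the leader's block of the same number. The leader accesses at most $r$ addresses. ∎

*Proof (of Proposition 2).* For Case 1, run the construction of Lemma 5 with fine signatures, letting $Z$ be the set of all addresses. In each round, the threads of $H_b$ have the same local state and see the same memory. So $K_b=H_b$, and at most $(f+1)r$ threads are removed per round. Thus $1+f(f+1)r\le fd$ threads suffice for one squad. Any two squads can be placed on disjoint sets of threads. They are then independent, since all addresses are shared.

For Cases 2 and 3, we use fine and coarse signatures, respectively. We construct $L:=md^{f+1}$ squads for input $1$, then $L$ squads for input $2$, and so on. Each time, we apply Lemma 5 to threads that belong to no earlier squad, and we let $Z$ be the set of addresses accessed by the earlier squads. Threads that were pruned completely can be used again.

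A squad has fewer than $d^{f+1}$ threads and accesses fewer than $d^{f+1}$ addresses. The $mL$ squads together thus use fewer than $N$ threads and fewer than $N$ addresses. As $2(f+1)\le N$, we have $D\le N^{r+3}/2$ for fine signatures and $D\le N^3/2$ for coarse ones. In both cases, the assumption gives $n\ge N+D^f$. So enough threads are always available.

The *owner* of an address is the first squad that accesses it. For $v=m,m-1,\ldots,1$, we choose a squad $E_v$ for input $v$ that owns no address accessed by $E_{v+1},\ldots,E_m$. This is possible because fewer than $L$ squads are excluded.

Let $v<v'$, and let $x$ be accessed by both $E_v$ and $E_{v'}$. Then $x$ is shared in $E_{v'}$, because $E_v$ was constructed earlier. It is shared in $E_v$, because its owner was constructed before $E_v$. So the chosen squads are pairwise independent. ∎

### A.2 Separation

**Lemma 6.** *The tree detector is reads-from robust under PSO.*

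*Proof.* Fix a computation. An access to $A_w$ has *level* $|w|$. There are no early reads, and a load that returns $1$ is the last access of its thread.

Let $P_i$ be the set of threads that read $0$ on all levels $1,\ldots,i$, so $P_0$ contains all threads. By the argument for (D2) in Theorem 2, the inputs of the threads in $P_i$ agree on their first $i$ bits. Let $S_i$ consist of the accesses of level greater than $i$ by threads in $P_i$, except for the loads whose source belongs to a thread outside $P_i$.

Call a linear order on $S_i$ *legal* if it respects program order and every load has as its source the last preceding store to its address, with no such store if it reads $0$. A legal order on $S_0$ yields the required SC computation. The set $S_h$ is empty. We construct a legal order on $S_i$ from a legal order $\gamma$ on $S_{i+1}$.

The accesses of level $i+1$ in $S_i$ use two sibling addresses $x$ and $x'$. Sort them by time. This respects program order, thanks to the `scfence`, and it gives these loads their sources. We may assume that the threads in $P_{i+1}$ store to $x$ and read $0$ from $x'$. Split the sorted sequence as $\alpha\cdot\beta$ directly after the last of these loads. If $P_{i+1}$ is empty, let $\alpha$ be empty.

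Then $\beta$ contains no access of $P_{i+1}$, and $\alpha$ contains no store to $x'$. It contains no load of $x$ either, since a thread that loads $x$ has committed a store to $x'$ before. So $\alpha$ consists of stores to $x$ and of the loads of $x'$ by $P_{i+1}$.

We start the new order with the stores of $\alpha$, in their order. We continue with $\gamma$, where each thread of $P_{i+1}$ loads $x'$ directly after its last store in $\gamma$, or at the beginning of $\gamma$ if it has none. We end with $\beta$. So far, program order and sources are respected.

Two kinds of accesses are still missing. The first are the stores of level greater than $i+1$ by threads in $P_i\setminus P_{i+1}$. We insert those of each thread consecutively and in program order. They go directly after the thread's store of level $i+1$ if that store is in $\beta$, and at the beginning of $\beta$ otherwise. This places them before the thread's load of level $i+1$, if any. It also places them after $\gamma$, so they do not affect the loads there.

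The second kind are the loads of threads in $P_{i+1}$ that read from these stores. We insert each directly after its source. Such a load is the last access of its thread, and all other accesses of that thread in $S_i$ precede $\beta$. The resulting order is legal. ∎
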